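\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\RIF}{\mathrm{RIF}}
\newcommand{\LOO}{\mathrm{LOO}}
\newcommand{\hth}{\hat\theta}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Data Attribution at Interpolation:\\ A Fourth-Root Law for Rescaled Influence Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a classifier fits its training set perfectly, can the effect of removing many samples still be predicted by adding up per-sample scores?
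In experiments, \emph{rescaled influence functions} (RIF) succeed at this task and ordinary influence functions (IF) do not.
Existing guarantees for RIF do not explain why, since they cover only small removal sets or models far from interpolation.
We study linear classifiers with dimension proportional to the sample size $n$, smoothed sub-Gaussian features and arbitrary labels.
Under a margin condition that is automatic for overparameterized models, we prove that RIF predicts \emph{full retraining} with relative error $O((k/n)^{1/4}\log(n/k))$, simultaneously for \emph{all} sets of $k\le cn$ samples.
The constants depend on neither the regularization strength nor the smoothness of the loss, so the result covers logistic regression all the way to its max-margin limit.
The exponent $1/4$ is optimal among all additive attributions, regardless of their computational cost.
Finally, we show that in separable logistic regression with penalty $\lambda=o(n)$, IF underestimates removal effects by a factor of order $\log(n/\lambda)$.
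For Gaussian features we also find its limiting correlation with the truth, which is at least $1/\sqrt2$ and bounded away from $1$.
\end{abstract}

\section{Introduction}
\emph{Data attribution} predicts how a trained model changes when a set $T$ of its $n$ training samples is removed.
The most useful attributions are \emph{additive}: they give each sample a score and sum the scores over $T$, so that influential sets can be found by sorting.
A set found this way depends on the data, so a guarantee must hold for all sets at once.
This leads to the question we study:

\begin{quote}
\begin{center}
\emph{For a high-dimensional model that interpolates its data, how accurately can one additive attribution predict the effect of every set of $k$ samples?}
\end{center}
\end{quote}

Rubinstein and Hopkins \cite{RH25} gave evidence that the rescaled influence function does this well.
In their logistic regression experiments, RIF tracks retraining when up to $5\%$ of the data is removed.
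On an overparameterized dataset it stays accurate as the regularization is lowered, while the influence function collapses.
Their theorem covers much less.
It compares RIF with a Newton step rather than with retraining, and in their Gaussian example it applies to about $\sqrt n$ removals when the dimension $d$ is proportional to $n$.
Their later work \cite{RH26} does reach retraining, for $k,d\ll\sqrt n$.
Other analyses rely on the regularization strength $\lambda$ and lose factors such as $\lambda^{-3}$ \cite{KATL19,ZAK25a}.

The difficulty at small $\lambda$ is real.
On separable data, logistic regression approaches the max-margin classifier, which is not a smooth function of the data.
Removing samples makes other samples enter and leave the support, so the Hessian changes by a large factor in many directions.

We show that RIF is accurate nonetheless, and we determine the price of this lack of smoothness.
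\begin{itemize}
\item \textbf{RIF predicts retraining.} Its relative error is $O((k/n)^{1/4}\log(n/k))$ for all sets of up to a small constant fraction of the data, with constants independent of $\lambda$ and of the loss (Theorem~\ref{thm:main}). Sorting by RIF therefore finds a nearly most influential set (Corollary~\ref{cor:topk}).
\item \textbf{No additive method has a better exponent.} For the max-margin classifier, every additive attribution has relative error $\Omega((k/n)^{1/4})$ with constant probability (Theorem~\ref{thm:lower}).
\item \textbf{IF is correlated with the truth but too small.} Koh et al.\ \cite{KATL19} observed this and asked for an explanation. At interpolation we quantify both effects for single removals (Theorem~\ref{thm:if}).
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:defs} defines the attribution methods, and Section~\ref{sec:theory} states and interprets our results.
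Sections~\ref{sec:related} and~\ref{sec:discussion} cover related work and limitations.
All proofs are in the appendices.

\subsection{Influence Functions, Newton Steps, and RIF Without Smoothness}
\label{sec:defs}
Let $(x_i,y_i)\in\R^d\times\{\pm1\}$ be the training samples and put $z_i=y_ix_i$.
For a convex loss $\ell$, a penalty $\lambda>0$ and $T\subseteq[n]$, let
\[
\hth_T=\argmin_{\theta\in\R^d}\ \sum_{i\notin T}\ell(\ip{z_i,\theta})+\frac\lambda2\nm\theta^2,\qquad \hth=\hth_\emptyset .
\]
Write $\ell_i'$ and $\ell_i''$ for the derivatives of $\ell$ at $\ip{z_i,\hth}$, and let $H_S=\lambda I+\sum_{i\in S}\ell_i''z_iz_i^\top$.
Unmarked norms are Euclidean or operator norms.

\paragraph{The Three Approximations}
Set $\IF_i=\ell_i'H_{[n]}^{-1}z_i$ and $\RIF_i=\ell_i'H_{[n]\setminus\{i\}}^{-1}z_i$.
The IF, RIF and Newton step (NS) estimates of $\hth_T$ are
\[
\hth_{\IF,T}=\hth+\sum_{i\in T}\IF_i,\qquad
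\hth_{\RIF,T}=\hth+\sum_{i\in T}\RIF_i,\qquad
\hth_{\NS,T}=\hth+H_{[n]\setminus T}^{-1}\sum_{i\in T}\ell_i'z_i .
\]
For smooth losses $\RIF_i=\IF_i/(1-h_i)$, where $h_i=\ell_i''z_i^\top H_{[n]}^{-1}z_i$ is the leverage score.

\paragraph{Losses with a Kink}
We also allow the hinge loss $(1-t)_+$ and the hard-margin loss, which is $0$ for $t\ge1$ and $+\infty$ otherwise.
For these, $\ell_i'$ denotes the subgradient in the optimality condition $\lambda\hth+\sum_i\ell_i'z_i=0$.
It is almost surely unique when the features have a density.
We set $\ell''(1)=\infty$ and $\ell''=0$ elsewhere, and read inverse Hessians as limits in which $\infty$ is replaced by a large number.
Thus $\lambda H_S^{-1}$ projects onto the orthogonal complement of the samples in $S$ that sit at the kink.
For one removal this is the known formula of \cite{VC00,OW00,WZL18}.

\section{Theoretical Results}
\label{sec:theory}
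Our assumptions have two parameters, $K\ge1$ and $\gamma>0$.
Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and $\gamma$, and $a\asymp b$ means $cb\le a\le Cb$.

\begin{assumption}[Proportional Dimension, Smoothed Features]\label{ass:data}
We have $n/K\le d\le Kn$, and the pairs $(x_i,y_i)$ are independent.
For every unit vector $v$, $\E\exp(\ip{v,x_i}^2/K^2)\le2$.
Moreover $x_i=x_i^\circ+\xi_i/K$, where $\xi_i\sim N(0,I)$ is independent of $x_i^\circ$.
\end{assumption}

This includes well-conditioned Gaussians and their mixtures with bounded means, and any sub-Gaussian distribution after a small Gaussian perturbation.
The samples need not be identically distributed, and each label may depend on its features in any way.

\begin{assumption}[Unimodal Curvature]\label{ass:loss}
The loss is the hinge loss, the hard-margin loss, or a convex function such that $\ell'$ is locally absolutely continuous, $\ell'(0)\ne0$, and each set $\{\ell''>t\}$ is an interval.
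\end{assumption}

Examples include the logistic, exponential, square and squared hinge losses.
No derivative of $\ell$ needs to be bounded.
The last assumption is an event, which can be checked on the trained model.

\begin{assumption}[Effective Margin]\label{ass:margin}
The minimizer $\hth$ exists, is nonzero, and satisfies
\[
\hat\gamma:=\frac{\nm{\sum_i\ell_i'z_i}}{\sum_i|\ell_i'|}\ \ge\ \gamma .
\]
\end{assumption}

We can now state the main theorem.
For $1\le k\le n$ we write $L=\log(en/k)$.

\begin{theorem}[RIF Predicts Retraining]\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:loss} hold, and fix any $\lambda>0$.
Outside an event of probability $Cn^{-10}$, if Assumption~\ref{ass:margin} holds, then for every $1\le k\le cn$ and every $T\subseteq[n]$ of size $k$,
\[
\nm{\hth_T-\hth_{\RIF,T}}\ \le\ C\Big(\frac kn\Big)^{1/4}L\cdot\nm{\hth_T-\hth},
\qquad\quad
\nm{\hth_T-\hth}\ \le\ C\sqrt{\frac{kL}{n}}\,\nm\hth .
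\]
For the logistic loss, the factor $(k/n)^{1/4}L$ may also be replaced by $\big((1+\nm\hth)kL^3/n\big)^{1/2}$.
The same bounds hold with $\hth_{\NS,T}$ in place of $\hth_{\RIF,T}$.
\end{theorem}

The proof uses no Taylor expansion.
We give each sample a \emph{stiffness} in $[0,1]$, which is a bounded transform of its curvature.
Retraining solves a linear system exactly, with each stiffness averaged between its old and new positions.
Two probabilistic facts make this system close to the one behind RIF.
First, the number of very stiff samples stays a constant fraction below $d$, so all the systems involved are well conditioned.
Second, a perturbation of relative size $r$ changes the stiffnesses by only $O(rn)$ in total.
Removing $k$ samples is a perturbation of size $r\approx\sqrt{k/n}$, and the resulting relative error is about $\sqrt r$.

\paragraph{Interpreting Assumptions and Theorem~\ref{thm:main}}
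Assumption~\ref{ass:margin} holds in three standard situations.
\begin{itemize}
\item \emph{Overparameterized models.} If $d\ge(1+1/K)n$, then with high probability $\nm{\sum_ib_iz_i}\ge\kappa\sqrt d\,\nm b\ge\kappa\nm b_1$ for all $b$, where $\kappa>0$ depends only on $K$ (Lemma~\ref{lem:rm}(c)). So $\hat\gamma\ge\kappa$ for every loss, every $\lambda$ and all labels.
\item \emph{Separable data.} Say that the data \emph{have margin $\gamma$} if some unit vector $v$ has $\ip{z_i,v}\ge\gamma$ for all $i$. Taking the inner product with $v$ gives $\hat\gamma\ge\gamma$ for every non-increasing loss and every $\lambda$. Since $\nm{x_i}\asymp\sqrt d$, this is a weak requirement. It holds in Gaussian models with $n/d$ below the separability threshold \cite{MRSY}.
\item \emph{Regularized models.} For a $1$-Lipschitz loss, $\hat\gamma\ge\lambda\nm\hth/n$, whether or not the data are separable.
\end{itemize}
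In the first two cases, the relative error tends to zero for all sets of size $o(n)$, however small $\lambda$ is.
For logistic regression on data with margin $\gamma$, we have $\nm\hth\le C\log(2+n/\lambda)$ (Appendix~\ref{app:if}).
So for polynomially small $\lambda$, the relative error is $\sqrt{k/n}$ up to logarithmic factors.

Since Theorem~\ref{thm:main} covers all sets, it justifies searching with RIF.

\begin{corollary}[Finding Influential Sets]\label{cor:topk}
Let $x$ be an independent test point satisfying the feature conditions of Assumption~\ref{ass:data}.
Let $T_k$ contain the $k$ samples with the largest scores $\ip{x,\RIF_i}$.
Under the hypotheses and with the probability of Theorem~\ref{thm:main}, for every $1\le k\le cn$,
\[
\ip{x,\hth_{T_k}-\hth}\ \ge\ \big(1-C(k/n)^{1/4}L^2\big)\max_{|T|=k}\ip{x,\hth_T-\hth}.
\]
\end{corollary}

\paragraph{Optimality Among Additive Attributions}
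The fourth root comes from retraining itself.
The next result applies to scores chosen with full knowledge of all retrained models.

\begin{theorem}[The Exponent $1/4$ Is Optimal]\label{thm:lower}
Let $d=2n$, let the $x_i\sim N(0,I)$ and the uniform labels $y_i$ be independent, and use the hard-margin loss.
There is an absolute constant $c>0$ such that, for each $2\le k\le cn$, the following holds with probability at least $c$.
For all $v_1,\dots,v_n\in\R^d$ there is a set $T$ with $|T|\le k$ and
\[
\Big\lVert\hth_T-\hth-\sum_{i\in T}v_i\Big\rVert\ >\ c\,(k/n)^{1/4}\,\nm{\hth_T-\hth}.
\]
\end{theorem}

\paragraph{What Influence Functions Measure at Interpolation}
Because RIF is accurate, comparing IF with RIF tells us how IF relates to the truth.
Let $\LOO_i=\hth_{\{i\}}-\hth$, and define
\[
\mathrm{Corr}=\frac{\sum_i\ip{\IF_i,\LOO_i}}{\big(\sum_i\nm{\IF_i}^2\big)^{1/2}\big(\sum_i\nm{\LOO_i}^2\big)^{1/2}} .
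\]
This is the correlation between the predicted and actual change in the logit of a standard Gaussian test point when a random training sample is removed.

\begin{theorem}[Underestimation and Correlation]\label{thm:if}
Use the logistic loss under Assumption~\ref{ass:data}.
Let $n\to\infty$ with $\lambda=o(n)$, and suppose that the data have margin $\gamma$ with probability tending to $1$.
\begin{enumerate}
\item[(a)] With probability tending to $1$,
$\big(\sum_i\nm{\LOO_i}^2\big)^{1/2}\asymp\log(d/\lambda)\,\big(\sum_i\nm{\IF_i}^2\big)^{1/2}$.
\item[(b)] Suppose also that the samples are i.i.d., with $x\sim N(0,I)$ and $\Pr(y=1\mid x)=1/(1+e^{-\ip{\theta^*,x}})$ for some $\theta^*$.
Let $Y=\log(d/\lambda)-y\ip{x,\hth}$ for a fresh sample $(x,y)$.
Then, in probability,
\[
\mathrm{Corr}=\frac{\E[Y\mid Y>0]}{\sqrt{\E[Y^2\mid Y>0]}}+o(1),
\]
where the expectations are over the fresh sample.
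With probability tending to $1$, the ratio on the right lies in $[1/\sqrt2,\,1-c]$.
\end{enumerate}
\end{theorem}

\section{Related Work}
\label{sec:related}
The Newton step for one removal goes back to Pregibon \cite{Pre81}, and influence functions were brought to modern machine learning by Koh and Liang \cite{KL17}.
Summing single-sample Newton steps was suggested by Huang et al.\ \cite{HBN24} and developed as RIF in \cite{RH25}.

The closest results concern sets of removals.
Rubinstein and Hopkins \cite{RH26} bound the worst-case error of NS and RIF by $\widetilde O((k^2+kd)/n^2)$ for Gaussian logistic regression with $k,d\ll\sqrt n$.
For $d\asymp n$, Zou et al.\ \cite{ZAK25a} bound the error of one Newton step by $\widetilde O(\sqrt{k^3/n})$ for smooth, strongly regularized problems.
Shang et al.\ \cite{SZZM26} allow linearly many deletions by taking a fresh Newton step after each one, which is not an additive attribution.

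Single removals are better understood.
The leave-one-out analysis of El Karoui \cite{EK18} underlies much of this literature, and our use of leave-out models to gain independence follows that tradition.
Smooth problems are treated in \cite{RM20,ZAK25b}, and Cui \cite{Cui26} finds the limiting distribution of their leave-one-out effects.
Non-smooth regularizers are treated in \cite{AZRM24,Bel25,LLM26}.
Controlling how many coordinates can cross a kink is central to \cite{AZRM24,LLM26}, and Step~3 of our proof is a relative of that idea.
Leave-one-out formulas for support vector machines were derived in \cite{VC00,OW00,WZL18}, by holding the support fixed or by smoothing the loss.

Geertsema and Geertsema \cite{GG26} note that influence functions vanish for kernel ridge regression as the penalty goes to zero.
Theorem~\ref{thm:if}(a) gives the much slower rate of this collapse for the logistic loss.
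We know of no earlier guarantee for additive attribution of interpolating classifiers that holds over all removal sets, and no earlier appearance of the fourth-root lower bound.

\section{Discussion and Conclusion}
\label{sec:discussion}

\paragraph{Why IF Correlates with the Truth}
It is proposed in \cite{RH25} that IF correlates with retraining because the rescale factors $(1-h_i)^{-1}$ nearly agree across samples.
At interpolation the mechanism is different, even for Gaussian data.
The proof of Theorem~\ref{thm:if} shows that these factors spread over a range of order $\log(n/\lambda)$, and are roughly proportional to the size of the true effect.
So IF finds the direction of each effect and identifies the support vectors, but gives nearly all of them the same magnitude.
The correlation survives because the true magnitudes have a log-concave limiting distribution.

\paragraph{Poisoned Samples}
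Assumption~\ref{ass:data} allows samples with flipped labels, as in the poisoning experiment of \cite{RH25}.
In logistic regression, IF predicts that removing sample $i$ lowers its own margin by $h_i(1+e^{-\ip{z_i,\hth}})$.
This is at most $2$ whenever the model fits the sample, however large the true change is.
By Theorem~\ref{thm:main} and Lemmas~\ref{lem:linear} and~\ref{lem:secant}, RIF predicts the true change up to a factor $1+O(n^{-1/4}\log n)$.

\paragraph{Limitations}
We treat linear classifiers without an unpenalized intercept, and our features are well conditioned, unlike many learned embeddings.
The constants are not optimized and do not certify any particular removal fraction, such as $5\%$.
The upper and lower bounds differ by a factor $\log(n/k)$.
Assumption~\ref{ass:margin} excludes non-separable data with vanishing regularization, as well as the separability threshold itself.

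\paragraph{Conclusion}
In the overparameterized and separable regimes, RIF needs neither a smooth loss nor a large penalty to predict retraining.
It is accurate for all small fractions of the data at once, and its worst-case rate is the best possible for an additive method up to a logarithm.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
We fix notation, state six lemmas, deduce the theorem, and then prove the lemmas.
We may assume that $n$ exceeds a large constant.
``With high probability'' means outside an event of probability $Cn^{-10}$.

\subsection{Notation}
We rescale so that $\lambda$ disappears.
Put
\[
\tau=d/\lambda,\quad a_j=z_j/\sqrt d,\quad \beta=\sqrt d\,\hth,\quad \Lambda=\nm\hth,\quad m_j=\ip{a_j,\beta},\quad g_j=\tau\ell_j',\quad w_j=\tau\ell_j''.
\]
Let $A$ have rows $a_j$, and write $A_V$ and $g_V$ for restrictions to $V\subseteq[n]$.
Then $\beta=-A^\top g$ and $\nm\beta\asymp\Lambda\sqrt n$.
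Assumption~\ref{ass:margin} says that $\Lambda>0$ and
\begin{equation}\label{eq:l1}
\nm g_1\le d\Lambda/\gamma .
\end{equation}
Let $J_T=(I+\sum_{j\notin T}w_ja_ja_j^\top)^{-1}$ and $J_i=J_{\{i\}}$.
Then
\[
\sqrt d\,\RIF_i=g_iJ_ia_i,\qquad \sqrt d\,(\hth_{\NS,T}-\hth)=J_TA_T^\top g_T .
\]

\paragraph{Tilted problems}
For $V\subseteq[n]$ and $b\in\R^d$, let
\[
B_V(b)=\argmin_{\beta'}\ \sum_{j\notin V}\tau\ell(\ip{a_j,\beta'})+\tfrac12\nm{\beta'-b}^2 .
\]
This proximal map depends only on the samples outside $V$.
It satisfies $\nm{B_V(b)-B_V(b')}^2\le\ip{b-b',B_V(b)-B_V(b')}$, so it is monotone and $1$-Lipschitz.
Put $\beta^{-V}=B_V(0)=\sqrt d\,\hth_V$, $\Lambda_V=\nm{\hth_V}$ and $\Delta_V=\beta^{-V}-\beta$.
The optimality conditions give $\beta=B_V(-A_V^\top g_V)$, so
\begin{equation}\label{eq:stable}
\nm{\Delta_V}^2\le\ip{g_V,A_V\Delta_V},\qquad \nm{\Delta_V}\le\nm A\,\nm{g_V}.
\end{equation}
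An object built from the samples outside $V$ is set to zero when it is undefined, for instance when their hard-margin problem is infeasible.
This never happens on the events where we use it.

\paragraph{Stiffness}
Let $\pi$ be the proximal map of $\tau\ell$ on $\R$, and let $q(u)=u-\pi(u)$.
The pairs $(m,g)$ with $g\in\tau\partial\ell(m)$ are exactly the pairs $(\pi(u),q(u))$, with $u=m+g$.
Both $\pi$ and $q$ are non-decreasing and $1$-Lipschitz.
Almost everywhere, $q'=s$ and $\pi'=1-s$, where
\[
s(u)=\frac{\tau\ell''(\pi(u))}{1+\tau\ell''(\pi(u))}\in[0,1]
\]
is the \emph{stiffness}, equal to $1$ at a kink.
By Assumption~\ref{ass:loss}, each set $\{s>t\}$ is an interval.
We call $u_j=m_j+g_j$ the \emph{state} of sample $j$.
States in tilted problems are defined in the same way, using any optimal subgradients.

\paragraph{Linear response}
Fix $T$ and let $S=[n]\setminus T$.
For $\sigma\in[0,1]^S$, let $D_\sigma=\diag(\sigma)$ and $M_\sigma=I-D_\sigma+A_SA_S^\top D_\sigma$.
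Given $b\in\R^d$, consider the system
\begin{equation}\label{eq:system}
\Delta=b-A_S^\top D_\sigma v,\qquad A_S\Delta=(I-D_\sigma)v
\end{equation}
in the unknowns $\Delta\in\R^d$ and $v\in\R^S$.
If $M_\sigma$ is invertible, its unique solution is $v=Q_\sigma b$ and $\Delta=P_\sigma b$, where
\[
Q_\sigma=M_\sigma^{-1}A_S,\qquad P_\sigma=I-A_S^\top D_\sigma Q_\sigma .
\]
Eliminating $v$ shows that $P_\sigma=(I+\sum_{j\in S}\frac{\sigma_j}{1-\sigma_j}a_ja_j^\top)^{-1}$, understood as a limit if some $\sigma_j=1$.
Hence $0\preceq P_\sigma\preceq I$, and $P_\sigma=J_T$ when $\sigma_j=s(u_j)$.

\subsection{Technical Lemmas}
Write $\off(G)$ for the matrix $G$ with its diagonal set to zero.

\begin{lemma}[Random matrices]\label{lem:rm}
Fix $V\subseteq[n]$ and $t>0$.
\begin{enumerate}
\item[(a)] If $Q$ has rank at most $m$ and is independent of the samples in $V$, then $\nm{A_VQ}^2\le C(|V|+m+t)\nm Q^2/n$ with probability at least $1-2e^{-t}$. In particular, $\nm A\le C_0$ with high probability, for a constant $C_0\ge1$.
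\item[(b)] If $\nm P\le1$ and $P$ is independent of the samples in $V$, then $\nm{\off(A_VPA_V^\top)}^2\le C(|V|+t)\nm A^2/n$ with probability at least $1-2e^{-t}$.
\item[(c)] For each $\rho\in(0,1)$ there is $\kappa(\rho)\in(0,1]$, depending only on $\rho$ and $K$, such that with high probability $\nm{A_U^\top f}\ge\kappa(\rho)\nm f$ for all $U$ with $|U|\le(1-\rho)d$ and all $f\in\R^U$.
\end{enumerate}
\end{lemma}

Each of the next five lemmas asserts that, with high probability, Assumption~\ref{ass:margin} implies its conclusion.

\begin{lemma}[Margins do not pile up]\label{lem:pile}
There are constants $\rho,\eta\in(0,1)$ such that, for any fixed $t\in\R$, at most $(1-\rho)d$ indices satisfy $|m_j-t|\le\eta\Lambda$.
\end{lemma}

\begin{lemma}[Stiffness changes rarely]\label{lem:osc}
Let $\omega_j(r)$ be the oscillation (supremum minus infimum) of $s$ on $[u_j-r\Lambda,u_j+r\Lambda]$.
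Then $\sum_j\omega_j(r)\le Cnr$ for all $r\ge\sqrt{\log n/n}$.
\end{lemma}

Fix $\rho$ and $\eta$ from Lemma~\ref{lem:pile}, and let $\eta_1=\min(1/2,\gamma\rho\eta/16)$.
Call $\sigma$ \emph{regular} if at most $(1-\rho/2)d$ of its entries exceed $1-\eta_1$.

\begin{lemma}[Regular systems are stable]\label{lem:linear}
For all $|T|\le\rho d/4$ and all regular $\sigma,\sigma'\in[0,1]^S$, we have $\nm{M_\sigma^{-1}}\le C$.
Moreover, for all $b\in\R^d$ and $f\in\R^T$,
\begin{gather}
\nm{(P_\sigma-P_{\sigma'})b}+\nm{(Q_\sigma-Q_{\sigma'})b}\le C\nm{(D_\sigma-D_{\sigma'})Q_{\sigma'}b},\label{eq:perturb}\\
\ip{f,A_TP_\sigma A_T^\top f}\ge\nm{P_\sigma A_T^\top f}^2\ge c\nm f^2.\label{eq:lower}
\end{gather}
\end{lemma}

\begin{lemma}[Retraining is a regular system]\label{lem:secant}
There is a constant $c_0>0$ such that the following holds for all $|T|\le\rho d/4$ and $f\in\R^T$ with $\nm f\le c_0\nm\beta$.
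Let $\beta'=B_T(A_T^\top(f-g_T))$ have states $u'\in\R^S$.
Let $\sigma_j=s(u_j)$ and $\sigma_j'=s(u_j')$, and let $\bar\sigma_j$ be the average of $s$ between $u_j$ and $u_j'$ (or $\sigma_j$, if these coincide).
Then $\sigma,\sigma',\bar\sigma$ are regular, and
\[
\beta'-\beta=P_{\bar\sigma}A_T^\top f,\qquad u'-u_S=Q_{\bar\sigma}A_T^\top f .
\]
\end{lemma}

\begin{lemma}[Gradients are spread out]\label{lem:grad}
Every set $T$ of size $1\le k\le cn$ has $\nm{g_T}\le C\Lambda\sqrt{kL}$.
Also $\nm g\asymp\Lambda\sqrt n$, and at least $cn$ indices have $|g_j|\ge c\Lambda$.
\end{lemma}

\subsection{The Main Argument}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $|T|=k\le cn$ and $S=[n]\setminus T$.
By Lemma~\ref{lem:grad}, we may apply Lemma~\ref{lem:secant} with $f=g_T$, for which $\beta'=\beta^{-T}$.
We obtain regular vectors $\sigma,\sigma',\bar\sigma$ with
\[
\Delta_T=P_{\bar\sigma}A_T^\top g_T,\qquad u'-u_S=Q_{\bar\sigma}A_T^\top g_T,\qquad P_\sigma=J_T .
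\]
By \eqref{eq:stable} and \eqref{eq:lower},
\begin{equation}\label{eq:size}
\nm{\Delta_T}\asymp\nm{g_T}.
\end{equation}
Together with Lemma~\ref{lem:grad}, this proves the second inequality of the theorem.

\medskip\noindent\textbf{Step 1: The response is delocalized.}
The matrices $Q_{\sigma'}$ and $P_{\sigma'}$ depend only on the samples outside $T$, and have norm at most $C$.
For $U\subseteq S$, apply Lemma~\ref{lem:rm}(a) to the transpose of the rows of $Q_{\sigma'}$ indexed by $U$.
There are at most $(2en/m)^m$ pairs $(T,U)$ with $|T|+|U|=m$, and $m\log(en/m)\ge\log n$.
So taking $t=Cm\log(en/m)$ permits a union bound over all pairs.
With high probability, for all $T$, $U$ and $f\in\R^T$,
\begin{equation}\label{eq:deloc}
\nm{(Q_{\sigma'}A_T^\top f)_U}^2\le C\,\frac{(|U|+k)L}{n}\,\nm f^2 .
\end{equation}
In the same way, Lemma~\ref{lem:rm}(b) gives, for all $T$,
\begin{equation}\label{eq:off}
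\nm{\off(A_TP_{\sigma'}A_T^\top)}^2\le CkL/n .
\end{equation}

\medskip\noindent\textbf{Step 2: Comparing the three systems.}
Let $e_j\in[0,1]$ be the squared oscillation of $s$ on the closed segment between $u_j$ and $u_j'$.
Put
\[
N=\sum_{j\in S}e_j,\qquad \varepsilon^2=(N+k)L/n .
\]
For any vector $v$, the sum $\sum_je_jv_j^2$ is at most the sum of the $\lceil N\rceil$ largest $v_j^2$.
Both $(\sigma_j-\sigma_j')^2$ and $(\bar\sigma_j-\sigma_j')^2$ are at most $e_j$.
So \eqref{eq:perturb} and \eqref{eq:deloc} give
\begin{equation}\label{eq:compare}
\nm{(P_{\tilde\sigma}-P_{\sigma'})A_T^\top}+\nm{(Q_{\tilde\sigma}-Q_{\sigma'})A_T^\top}\le C\varepsilon
\qquad\text{for }\tilde\sigma\in\{\sigma,\bar\sigma\}.
\end{equation}

\medskip\noindent\textbf{Step 3: Bounding $N$.}
Let $r=C_1L\sqrt{k/n}$ and $U=\{j\in S:|u_j'-u_j|>r\Lambda\}$.
By \eqref{eq:deloc}, \eqref{eq:compare} and Lemma~\ref{lem:grad},
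\[
r^2\Lambda^2|U|\le\nm{(Q_{\bar\sigma}A_T^\top g_T)_U}^2\le C\,\frac{(|U|+N+k)L}{n}\cdot\Lambda^2kL .
\]
For a large enough constant $C_1\ge1$, this gives $|U|\le(|U|+N+k)/3$, that is, $|U|\le(N+k)/2$.
For $j\notin U$ we have $e_j\le\omega_j(r)^2$.
Thus $N\le|U|+\sum_j\omega_j(r)^2$, and so
\[
N\le k+2\sum_j\omega_j(r)^2 .
\]
Since $r\ge\sqrt{\log n/n}$ and $\omega_j\le1$, Lemma~\ref{lem:osc} gives $N\le k+Cnr$.
Therefore $\varepsilon\le C(k/n)^{1/4}L$, which is as small as we like if $c$ is small.

For the logistic loss, $|\ell'''|\le\ell''$ implies $|s'|\le1$, so $\omega_j(r)\le2r\Lambda$.
Then also $N\le k+C\Lambda nr^2$, and $\varepsilon^2\le C(1+\Lambda)kL^3/n$.

By \eqref{eq:compare} and \eqref{eq:size}, $\nm{\Delta_T-J_TA_T^\top g_T}\le C\varepsilon\nm{\Delta_T}$.
This proves the claims for NS.

\medskip\noindent\textbf{Step 4: From NS to RIF.}
Let $G=A_TJ_TA_T^\top$.
Then $\nm{\off(G)}\le C\varepsilon$ by \eqref{eq:off} and \eqref{eq:compare}, and $G_{jj}\ge c$ by \eqref{eq:lower}.
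Hence, whatever the values $w_j\in[0,\infty]$, the matrix
\[
F=\diag\Big(\frac{w_j}{1+w_jG_{jj}}\Big)_{j\in T}\off(G)
\]
has norm at most $C\varepsilon$.
Let $R=(I+F)^{-1}$, and let $\bar R$ be $R$ with each column divided by its diagonal entry.
Then $\nm{\bar R-I}\le C\varepsilon$.

Suppose first that all $w_j$ are finite, and fix $i\in T$.
Since $J_i^{-1}=J_T^{-1}+\sum_{j\in T\setminus\{i\}}w_ja_ja_j^\top$, we can write $J_ia_i=J_TA_T^\top f$ with
\[
f_i=1,\qquad f_j=-w_j\ip{a_j,J_ia_i}=-w_j(Gf)_j\quad(j\ne i).
\]
The equations for $j\ne i$ say that $((I+F)f)_j=0$.
So $f$ is the $i$-th column of $\bar R$.
Infinite $w_j$ follow by passing to the limit.
Using \eqref{eq:lower}, we conclude that for every $f\in\R^T$,
\begin{equation}\label{eq:frame}
\sum_{i\in T}f_iJ_ia_i=J_TA_T^\top\bar Rf,\qquad \Big\lVert\sum_{i\in T}f_iJ_ia_i\Big\rVert\asymp\nm f .
\end{equation}
Taking $f=g_T$ gives $\sqrt d\,\nm{\hth_{\RIF,T}-\hth_{\NS,T}}\le C\varepsilon\nm{g_T}\le C\varepsilon\nm{\Delta_T}$, which completes the proof.
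\end{proof}

\subsection{Proofs of the Lemmas}
We handle the labels through one observation.
For any set $\mathcal E$ and any $V$,
\begin{equation}\label{eq:signs}
\Pr\big((z_j)_{j\in V}\in\mathcal E\big)\le\sum_{\epsilon\in\{\pm1\}^V}\Pr\big((\epsilon_jx_j)_{j\in V}\in\mathcal E\big).
\end{equation}
In particular, $\ip{z_j,v}$ has density at most $K$ for each unit vector $v$.

\begin{proof}[Proof of Lemma~\ref{lem:rm}]
These are standard net arguments; see \cite{Ver18}, and \cite{Wan18} for the Gaussian case of (c).

(a) We may replace $Q$ by an orthonormal basis of its range.
For unit vectors $f$ and $v$, the sum $\sum_{j\in V}f_j\ip{z_j,Qv}$ has mean $O(\sqrt{|V|})$, and sub-Gaussian norm $O(1)$ after centering.
Take a union bound over $1/4$-nets, which contain at most $9^{|V|+m}$ pairs.

(b) Let $\Pi_U$ denote a coordinate projection.
The matrix $\off(G)$ is $4$ times the average of $\Pi_UG\Pi_{V\setminus U}$ over all $U\subseteq V$.
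Apply (a) to $A_U$ and $Q=PA_{V\setminus U}^\top$, and take a union bound over the $2^{|V|}$ sets $U$.

(c) Signs of rows do not affect singular values, so we may replace $z_j$ by $x_j$.
For a unit vector $f$, the sum $\sum_jf_jx_j$ has an independent $N(0,I/K^2)$ summand.
So its norm is at most $2\kappa\sqrt d$ with probability at most $(C\kappa)^d$.
On the event $\nm A\le C_0$, it suffices to exclude this on a $(\kappa/C_0)$-net for each $U$.
The total probability is at most $2^n(C/\kappa)^{(1-\rho)d}(C\kappa)^d$, which is below $e^{-n}$ for small $\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pile}]
If almost $d$ margins were pinned near $t$, the model could respond to a removal in only a few directions.
Pinned samples would then stay near $t$ even after being removed, which is unlikely for independent samples.
We make this precise.

We choose $\rho$ small at the end, and in this proof $C$ does not depend on $\rho$.
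Let $\rho'=(1+3K)\rho$, $\kappa=\kappa(\rho')$, $r_i=(\kappa\rho^2/8)^i$ and $\eta=r_{\lceil1/\rho\rceil}$.
Write $\mathcal N(r)=\{j:|m_j-t|\le r\Lambda\}$, and suppose that $|\mathcal N(\eta)|>(1-\rho)d$.
By pigeonhole, two consecutive scales $r=r_i$ and $r'=r_{i+1}\ge\eta$ satisfy $|\mathcal N(r)\setminus\mathcal N(r')|\le\rho n$.
It suffices to bound the probability separately for each of these finitely many scales.

By \eqref{eq:l1}, the set $\mathcal N'=\{j\in\mathcal N(\eta):|g_j|\le4\Lambda/\gamma\}$ has at least $d/2$ elements.
Let $p=\lceil\rho^2r^2n\rceil\le\rho n$, and let $V$ be any subset of $\mathcal N'$ of size $p$.
By \eqref{eq:stable}, $\nm{\Delta_V}\le C\Lambda\sqrt p$.
For small $\rho$, it follows that $0.9\Lambda\le\Lambda_V\le1.1\Lambda$, and that at most $C\rho^2n\le\rho n$ indices have $|\ip{a_j,\Delta_V}|>r\Lambda/4$.
The set
\[
U_V=\{j\notin V:|\ip{a_j,\beta^{-V}}-t|\le r\Lambda_V/2\}
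\]
depends only on the samples outside $V$.
Apart from $V$ and the $\rho n$ indices just mentioned, it contains $\mathcal N(r')$ and is contained in $\mathcal N(r)$.
So it differs from $\mathcal N(r')$ in at most $3\rho n$ elements.

Let $U$ consist of the first $\lfloor(1-\rho')d\rfloor$ elements of $U_V\cap\mathcal N(r')$.
Then $\nm{A_U\beta-t\mathbf1}\le r'\Lambda\sqrt n$, and the pseudoinverse has $\nm{A_U^+}\le1/\kappa$.
Hence $\Delta_V$ lies within distance $r'\Lambda\sqrt n/\kappa\le\rho\Lambda\sqrt p$ of the subspace
\[
W=\ker A_U+\operatorname{span}\{A_U^+(A_U\beta^{-V}-t\mathbf1)\},\qquad \dim W\le\rho'd+2 .
\]
This subspace is determined by the samples outside $V$ and a list of at most $3\rho n$ indices to delete from $U_V$.
There are at most $\exp(C\rho\log(1/\rho)n)$ choices of $V$ and the list.
By Lemma~\ref{lem:rm}(a) and a union bound, with high probability $A_V$ has norm at most $C\sqrt{\rho\log(1/\rho)}$ on every such subspace of dimension at most $\rho'd+2$.
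Since also $\nm{m_V-t\mathbf1}\le\rho\Lambda\sqrt p$, we get
\begin{equation}\label{eq:bad}
\Lambda_V>0\quad\text{and}\quad\nm{A_V\beta^{-V}-t\mathbf1}\le\zeta\Lambda_V\sqrt p,\qquad\text{where }\zeta=C\sqrt{\rho\log(1/\rho)} .
\end{equation}

Now fix any $V$ of size $p$, and condition on the other samples.
If $\Lambda_V>0$, the coordinates of $A_V\beta^{-V}/\Lambda_V$ are independent with density at most $K$.
So \eqref{eq:bad} has probability at most $(C\zeta)^p$, and the expected number of sets satisfying it is at most $(en/p)^p(C\zeta)^p$.
We showed that every $p$-subset of $\mathcal N'$ satisfies it, and there are at least $(d/2p)^p$ of these.
By Markov's inequality this has probability at most $(C\zeta)^p$, which is below $e^{-p}$ for small $\rho$.
Since $p$ is proportional to $n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
It suffices to treat each dyadic $r\le1$ in the stated range.
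For $t\in(0,1)$, place a unit mass at each finite endpoint of the interval $\{s>t\}$, and integrate over $t$.
This defines a deterministic measure $\nu$ of mass at most $2$.
A window in which $s$ takes values on both sides of $t$ contains such an endpoint, so
\[
\omega_j(r)\le\nu([u_j-r\Lambda,u_j+r\Lambda]).
\]
Let $p=\lceil20\log n\rceil$.
Call $j$ \emph{light} if $|g_j|\le c_1\nm\beta/\sqrt p$, where $c_1=1/(16C_0)$.
By \eqref{eq:l1}, at most $C\sqrt{np}\le Cnr$ indices are not light.

Fix $V$ of size $p$ and a vector $u^*\in\R^V$.
Let $\mathcal E$ be the event that $\nm A\le C_0$, Assumption~\ref{ass:margin} holds, and each $j\in V$ is light with $|u_j-u_j^*|\le r\Lambda$.
We claim that
\begin{equation}\label{eq:joint}
\Pr(\mathcal E)\le(Cr)^p .
\end{equation}
Let $g^*=q(u^*)$ and $m^*=\pi(u^*)$, coordinatewise, and define $\Psi(X)=XB_V(-X^\top g^*)$ for $X\in\R^{V\times d}$.
On $\mathcal E$, both $\nm{g_V-g^*}$ and $\nm{m_V-m^*}$ are at most $r\Lambda\sqrt p$.
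Thus $\nm{g^*}\le2c_1\nm\beta$ for large $n$, and $\Lambda_V\ge\Lambda/2$ by \eqref{eq:stable}.
Since $m_V=A_VB_V(-A_V^\top g_V)$, the event $\mathcal E$ implies
\begin{equation}\label{eq:implied}
\Lambda_V>0,\qquad 4C_0\nm{g^*}\le\nm{\beta^{-V}},\qquad \nm{A_V}\le C_0,\qquad \nm{\Psi(A_V)-m^*}\le Cr\Lambda_V\sqrt p .
\end{equation}
Condition on the samples outside $V$.
This fixes $\Psi$ and the first two conditions, which we may assume to hold.
Let $v=\beta^{-V}/\nm{\beta^{-V}}$.
By \eqref{eq:signs}, we may fix the labels in $V$ at the cost of a factor $2^p$.
Condition also on $x_j^\circ$ and on the part of $\xi_j$ orthogonal to $v$, for $j\in V$.
Then $A_V=X_0+\zeta v^\top/\sqrt d$, where $X_0$ is fixed and $\zeta\sim N(0,I_p/K^2)$.

Let $\zeta,\zeta'$ be two values satisfying \eqref{eq:implied}, with matrices $X,X'$.
We have
\[
\Psi(X)-\Psi(X')=(\zeta-\zeta')\frac{\ip{v,B_V(-X^\top g^*)}}{\sqrt d}+X'\big(B_V(-X^\top g^*)-B_V(-X'^\top g^*)\big).
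\]
Because $B_V$ is $1$-Lipschitz, the inner product is at least $\nm{\beta^{-V}}-C_0\nm{g^*}$, and the last term has norm at most $C_0\nm{g^*}\nm{\zeta-\zeta'}/\sqrt d$.
So $\nm{\Psi(X)-\Psi(X')}\ge\Lambda_V\nm{\zeta-\zeta'}/2$.
The admissible values of $\zeta$ therefore lie in a ball of radius $Cr\sqrt p$, which has Gaussian measure at most $(Cr)^p$.
This proves \eqref{eq:joint}.

Let $Z_j=\nu([u_j-r\Lambda,u_j+r\Lambda])$ if $j$ is light, $\nm A\le C_0$ and Assumption~\ref{ass:margin} holds, and let $Z_j=0$ otherwise.
Integrating \eqref{eq:joint} against $\nu^{\otimes p}$ gives $\E\prod_{j\in V}Z_j\le(Cr)^p$.
Since $0\le Z_j\le2$, the sum of these products over ordered $p$-tuples of distinct indices is at least $(\sum_jZ_j-2p)_+^p$.
By Markov's inequality, $\sum_jZ_j\le2p+Cnr\le C'nr$ with probability at least $1-e^{-p}$.
Adding the indices that are not light finishes the proof.
\end{proof}

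\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $U=\{j\in S:\sigma_j>1-\eta_1\}$ and $\kappa=\kappa(\rho/4)$.
Note that $|T\cup U|\le(1-\rho/4)d$.
For $v\in\R^S$ and $h=D_\sigma v$,
\[
\ip{h,M_\sigma v}=\sum_j\sigma_j(1-\sigma_j)v_j^2+\nm{A_S^\top h}^2\ge\eta_1\nm{h_{S\setminus U}}^2+\nm{A_S^\top h}^2\ge c\nm h^2 .
\]
The last step uses $\kappa\nm{h_U}\le\nm{A_S^\top h}+C_0\nm{h_{S\setminus U}}$.
Thus $\nm h\le C\nm{M_\sigma v}$.
Since $v=M_\sigma v+h-A_SA_S^\top h$, we get $\nm{M_\sigma^{-1}}\le C$.
Inequality \eqref{eq:perturb} follows from the identities
\begin{align*}
Q_\sigma-Q_{\sigma'}&=M_\sigma^{-1}(I-A_SA_S^\top)(D_\sigma-D_{\sigma'})Q_{\sigma'},\\
P_{\sigma'}-P_\sigma&=A_S^\top D_\sigma(Q_\sigma-Q_{\sigma'})+A_S^\top(D_\sigma-D_{\sigma'})Q_{\sigma'} .
\end{align*}

For \eqref{eq:lower}, solve \eqref{eq:system} with $b=A_T^\top f$, and again put $h=D_\sigma v$.
Then $|h_j|\le|\ip{a_j,\Delta}|/\eta_1$ for $j\in S\setminus U$.
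Hence
\[
\kappa\nm f\le\nm{A_T^\top f-A_U^\top h_U}=\nm{\Delta+A_{S\setminus U}^\top h_{S\setminus U}}\le C\nm\Delta .
\]
The other inequality in \eqref{eq:lower} is $P_\sigma\succeq P_\sigma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:secant}]
Let $v=u'-u_S$ and $\Delta=\beta'-\beta$.
Then $q(u')-g_S=D_{\bar\sigma}v$ and $A_S\Delta=(I-D_{\bar\sigma})v$.
Subtracting the two optimality conditions gives \eqref{eq:system} for $\bar\sigma$, with $b=A_T^\top f$.
By Lemma~\ref{lem:linear}, only regularity remains to be shown.

Let $\mathcal I$ be the closure of the interval $\{s>1-\eta_1\}$.
If it is empty, we are done.
Otherwise let $u^\circ$ minimize $|q|$ on $\mathcal I$, and let $t=\pi(u^\circ)$, a deterministic number.
The minimizer exists because $q'\ge1/2$ on $\mathcal I$.
There we also have $\pi'\le2\eta_1q'$, so
\[
|\pi(u)-t|\le2\eta_1|q(u)-q(u^\circ)|\le2\eta_1|q(u)|\qquad(u\in\mathcal I).
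\]
Suppose that one of $\sigma_j,\sigma_j',\bar\sigma_j$ exceeds $1-\eta_1$.
Then the segment from $u_j$ to $u_j'$ meets $\mathcal I$; let $\tilde u$ be the first point at which it does.
By monotonicity, $|\pi(\tilde u)-m_j|\le|\ip{a_j,\Delta}|$.
Between $u_j$ and $\tilde u$ we have $\pi'\ge\eta_1$, so $|q(\tilde u)-g_j|\le|\ip{a_j,\Delta}|/\eta_1$.
Combining these bounds,
\[
|m_j-t|\le3|\ip{a_j,\Delta}|+2\eta_1|g_j| .
\]
Therefore $|m_j-t|\le\eta\Lambda$, or $|g_j|>\eta\Lambda/(4\eta_1)$, or $|\ip{a_j,\Delta}|>\eta\Lambda/6$.
The first holds for at most $(1-\rho)d$ indices by Lemma~\ref{lem:pile}, and the second for at most $\rho d/4$ by \eqref{eq:l1}.
The third holds for at most $\rho d/4$ indices when $c_0$ is small, because $\nm{A\Delta}\le C_0^2c_0\Lambda\sqrt d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
By \eqref{eq:l1} and $\nm m\le C_0\nm\beta$, some index $i$ has $|g_i|,|m_i|\le C_2\Lambda$.
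For the first claim, it suffices to treat sets $T$ all of whose elements have $|g_j|>C_2\Lambda$.
For such $j$, the difference $g_j-g_i$ has the sign of $g_j$.
Monotonicity of $\partial\ell$ then gives $g_jm_j\ge g_jm_i\ge-C_2\Lambda|g_j|$.

Put $\phi=\sqrt{kL/n}$.
By Lemma~\ref{lem:rm}(a) and a union bound, $\nm{A_T\beta^{-T}}\le C\phi\nm{\beta^{-T}}$ for all $T$, with high probability.
Hence
\begin{equation}\label{eq:work}
\nm{\Delta_T}^2\le\ip{g_T,A_T\Delta_T}=\ip{g_T,A_T\beta^{-T}}-\ip{g_T,m_T}\le C\phi\nm{g_T}\big(\nm\beta+\nm{\Delta_T}\big).
\end{equation}
On the other hand, $t\mapsto\ip{A_T^\top g_T,\,B_T((t-1)A_T^\top g_T)-\beta}$ is non-decreasing, and equals $\ip{g_T,A_T\Delta_T}$ at $t=1$.
At $t=\min(1,c_0\nm\beta/\nm{g_T})$, it is at least $ct\nm{g_T}^2$, by Lemma~\ref{lem:secant} and \eqref{eq:lower} with $f=tg_T$.
Comparing with \eqref{eq:work},
\begin{equation}\label{eq:min}
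\min\big(\nm{g_T},\nm\beta\big)\le C\phi\big(\nm\beta+\nm{\Delta_T}\big).
\end{equation}

First take $T=\{j\}$.
By \eqref{eq:l1}, $|g_j|\le C\sqrt n\nm\beta$, so \eqref{eq:work} gives $\nm{\Delta_T}\le C\sqrt{\log n}\,\nm\beta$.
The right side of \eqref{eq:min} is then $o(\nm\beta)$, so $|g_j|\le\nm\beta$.

Now take a general $T$.
If $\nm{g_T}\le2\nm\beta$, then $\nm{\Delta_T}\le C\nm\beta$, and \eqref{eq:min} gives the claimed bound $\nm{g_T}\le C\phi\nm\beta$.
Otherwise, adding elements one at a time yields $T'\subseteq T$ with $\nm\beta\le\nm{g_{T'}}\le2\nm\beta$.
This contradicts the bound for $T'$ when $k/n$ is small.

Partitioning $[n]$ into boundedly many small sets gives $\nm g\le C\nm\beta$, and $\beta=-A^\top g$ gives $\nm g\ge\nm\beta/C_0$.
For a small constant $c'$, the $\lfloor c'n\rfloor$ largest entries carry at most half of $\nm g^2$.
The other entries are each at most $C\Lambda$ in magnitude, and their squares sum to at least $cn\Lambda^2$.
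So at least $cn$ of them have magnitude at least $c\Lambda$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:topk}}
Condition on the training data.
Sub-Gaussian tails, a union bound over $T$ and Theorem~\ref{thm:main} give, for all $|T|=k\le cn$,
\begin{equation}\label{eq:test}
|\ip{x,\hth_T-\hth_{\RIF,T}}|\le C\sqrt{kL}\,\nm{\hth_T-\hth_{\RIF,T}}\le C(k/n)^{1/4}L^2\cdot k\Lambda/\sqrt n .
\end{equation}
Choose a set $T_0$ of $\lfloor cn\rfloor$ indices with $|g_i|\ge c\Lambda$.
By \eqref{eq:frame}, the matrix with rows $\operatorname{sign}(g_i)J_ia_i$, $i\in T_0$, has singular values in $[c,C]$.
Its product with $x$ is therefore distributed as $\mu+c\zeta$, where $\zeta$ is a standard Gaussian vector independent of $\mu$, and $\nm\mu\le C\sqrt n$ with high probability.
At least half of the coordinates then have $|\mu_i|\le C$.
Given $\mu$, each of these has $\mu_i+c\zeta_i\ge1$ with probability at least $c$, independently.

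So with high probability, at least $cn$ of the scores $\ip{x,\RIF_i}$ exceed $c\Lambda/\sqrt n$.
The set $T_k$ maximizes the RIF prediction, and this maximum is at least $ck\Lambda/\sqrt n$.
Comparing with the uniform error bound \eqref{eq:test} proves the corollary. \qed

\section{Proof of Theorem~\ref{thm:lower}}
Here the $z_i$ are independent standard Gaussians.
Fix disjoint sets $T_1,T_2$ of size $\lfloor k/2\rfloor$, and put $T=T_1\cup T_2$, $\delta=\sqrt{k/n}$ and
\[
\Gamma=\hth_T-\hth_{T_1}-\hth_{T_2}+\hth .
\]
Any additive attribution has error at least $\nm\Gamma/3$ on one of $T_1,T_2,T$.
It suffices to show that, with constant probability, $\nm\Gamma\ge c\delta^{3/2}$ while all three true effects have norm at most $C\delta$.

Since $d=2n$, with high probability Assumption~\ref{ass:margin} holds and the $n$ singular values of $A$ lie in $[c,C]$.
Then $\Lambda\asymp1$, because $A^+\mathbf1$ is feasible and every feasible $\beta$ has $\nm{A\beta}\ge\sqrt n$.
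The same is true after deleting one sample.

\medskip\noindent\textbf{Step 1: The geometry without sample $j$.}
Fix $j\notin T$.
In this step, all quantities refer to the dataset without sample $j$.
Write its solutions after removing $\emptyset,T_1,T_2,T$ as
\[
\theta,\qquad\theta+d_1,\qquad\theta+d_2,\qquad\theta+d_1+d_2+\Gamma' .
\]
We claim that, with probability at least $c$, the Gram matrix of $\theta,d_1/\delta,d_2/\delta$ has eigenvalues in $[c,C]$, and $\nm{\Gamma'}\le C\delta^{3/2}L$.

By exchangeability, we may draw $T_1$ and then $T_2$ uniformly at random after the data.
By Lemma~\ref{lem:grad}, a constant fraction of indices have $|g_i|\ge c$, and this remains true after $T_1$ is drawn.
A $[0,1]$-valued variable with mean $a$ is at least $a/2$ with probability at least $a/2$.
Applying this to the fraction of such indices in $T_1$, and then in $T_2$, gives $\nm{g_{T_1}},\nm{g_{T_2}}\ge c\sqrt k$ with probability at least $c$.
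Since $\nm g^2\le Cn$, Markov's inequality lets us also require $\nm{g_T}\le C\sqrt k$.

On this event, Theorem~\ref{thm:main} and \eqref{eq:size} show that each of the three effects is within $C\delta^{3/2}L$ of its RIF prediction.
This bounds $\Gamma'$.
With \eqref{eq:frame}, it also shows that $d_1/\delta$ and $d_2/\delta$ have a Gram matrix with eigenvalues in $[c,C]$, when $\delta$ is small.

It remains to see that both vectors are nearly orthogonal to $\theta$.
Let $V\in\{T_1,T_2\}$.
Removing constraints cannot increase the norm of the solution, so $\ip{\beta,\Delta_V}\le0$.
If $i\notin V$ and $g_i\ne0$, then $g_i<0$ and $m_i=1$, so $\ip{a_i,\Delta_V}\ge0$ by feasibility.
Hence
\[
\ip{\beta,\Delta_V}=-\ip{g,A\Delta_V}\ge-\ip{g_V,A_V\Delta_V}\ge-Ck .
\]
So $|\ip{\theta,d_1}|,|\ip{\theta,d_2}|\le C\delta^2$, and the claim follows for small $\delta$.

\medskip\noindent\textbf{Step 2: Sample $j$ detects non-additivity.}
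Condition on the event of Step~1, which is independent of $z_j$.
With probability at least $c\delta$,
\[
\ip{z_j,\theta}\in(1+\delta,1+2\delta),\qquad \ip{z_j,d_1},\ \ip{z_j,d_2}\in(-3\delta,-2\delta).
\]
Given these three values, $\ip{z_j,\Gamma'}$ is Gaussian with mean at most $C\nm{\Gamma'}\le2\delta$.
So it is at most $2\delta$ with probability at least $1/2$.
Call $j$ a \emph{witness} if all of this happens.

A witness has margin above $1+\delta$ under $\theta$, and margin below $1$ under the other three solutions.
Adding sample $j$ to a hard-margin problem changes its margin from $t$ to $\max(t,1)$.
Thus a witness has margin in $(1+\delta,1+2\delta)$ under $\hth$, and margin exactly $1$ under $\hth_{T_1}$, $\hth_{T_2}$ and $\hth_T$.
In particular $\ip{z_j,\Gamma}>\delta$.

\medskip\noindent\textbf{Step 3: Counting witnesses.}
The number $X$ of witnesses has $\E X\ge c\delta n$.
If $V$ is a set of witnesses, their constraints are inactive, so $\hth=\hth_V$.
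Every $j\in V$ then has $\ip{z_j,\hth_V}\in(1+\delta,1+2\delta)$.
A centered Gaussian of any variance has density at most $1$ on $[1,\infty)$, so this has probability at most $\delta^{|V|}$.
Hence $\E X^2\le\delta n+(\delta n)^2\le2(\delta n)^2$.
By the Paley--Zygmund inequality, $X\ge c\delta n$ with probability at least $c$.
In that case, on $\nm A\le C_0$,
\[
C_0^2d\,\nm\Gamma^2\ge\sum_j\ip{z_j,\Gamma}^2\ge c\delta^3n .
\]
Finally, exchangeability and Markov's inequality give $\nm{g_T}\le C\sqrt k$ for the full dataset, outside an event of arbitrarily small constant probability.
By \eqref{eq:stable}, all three true effects then have norm at most $C\delta$. \qed

\section{Proof of Theorem~\ref{thm:if}}
\label{app:if}
Here $\tau=d/\lambda\to\infty$.
We work on the event, of probability tending to $1$, that the data have margin $\gamma$ and the conclusions of Appendix~A hold.

\paragraph{The scale of the model}
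Let the unit vector $v$ have margin $\gamma$.
Comparing the objective at $\hth$ and at $\gamma^{-1}(\log\tau)_+v$, using $\ell(t)\le e^{-t}$, gives $\Lambda^2\le2K+\gamma^{-2}(\log\tau)_+^2$ for any $\lambda$.
Put
\[
\alpha_j=|g_j|=\frac{\tau}{1+e^{m_j}},\qquad\text{so that}\qquad w_j=\alpha_j(1-\alpha_j/\tau).
\]
As in the proof of Lemma~\ref{lem:grad}, some index has $\alpha_i,|m_i|\le C\Lambda$.
This forces $\tau\le C\Lambda(1+e^{C\Lambda})$.
Hence $\Lambda\asymp\log\tau$.

\paragraph{Part (a)}
Let $\chi_j=\ip{a_j,J_ja_j}$.
By \eqref{eq:lower}, $\chi_j\asymp1$ and $\nm{J_ja_j}\asymp1$.
The Sherman--Morrison formula and Theorem~\ref{thm:main} give, uniformly in $j$,
\begin{equation}\label{eq:ifloo}
\sqrt d\,\IF_j=-t_jJ_ja_j,\qquad t_j=\frac{\alpha_j}{1+w_j\chi_j},\qquad \nm{\sqrt d\,\LOO_j+\alpha_jJ_ja_j}=o(\alpha_j).
\end{equation}
If $\alpha_j\le\tau/2$, then $t_j\le C$.
At most $Cn\Lambda^2/\tau^2$ indices have $\alpha_j>\tau/2$.
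Since $t_j\le\alpha_j$, Lemma~\ref{lem:grad} shows that they contribute $O(n\tau^{-2}\log^5\tau)=o(n)$ to $\sum_jt_j^2$.
Also, at least $cn$ indices have $\alpha_j\ge1$, and so $t_j\ge c$.
Thus $\sum_jt_j^2\asymp n$, while $\sum_j\alpha_j^2\asymp n\log^2\tau$.
This proves (a).

\paragraph{Part (b)}
We express $\mathrm{Corr}$ through the leave-one-out margins, and then apply a law of large numbers to them.

\medskip\noindent\textbf{Step 1: The vectors $J_ja_j$ have a common length.}
Take $T=\{j\}$ in the proof of Theorem~\ref{thm:main}, and let $P^{(j)}=P_{\sigma'}$, which is independent of sample $j$.
By \eqref{eq:compare}, $\nm{(J_j-P^{(j)})a_j}=o(1)$.
Summing the square of \eqref{eq:perturb} over an orthonormal basis gives $\nm{J_j-P^{(j)}}_F^2\le CN=o(n)$.
Moreover, $J_j-J_\emptyset$ has rank at most $1$ and norm at most $1$.

For Gaussian $x$, fixed $\nm P\le1$ and $t\le1$, the Hanson--Wright inequality \cite{Ver18} states that $\Pr(|\ip{x,Px}-\operatorname{tr}P|>td)\le2e^{-ct^2d}$.
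Apply it to $P^{(j)}$ and its square.
Uniformly in $j$, we get
\[
\chi_j=\chi+o(1)\quad\text{with }\chi=\operatorname{tr}(J_\emptyset)/d,\qquad \nm{J_ja_j}^2=\operatorname{tr}(J_\emptyset^2)/d+o(1).
\]
So by \eqref{eq:ifloo},
\begin{equation}\label{eq:corr}
\mathrm{Corr}=\frac{\sum_jt_j\alpha_j}{(\sum_jt_j^2)^{1/2}(\sum_j\alpha_j^2)^{1/2}}+o(1).
\end{equation}

\medskip\noindent\textbf{Step 2: Passing to leave-one-out margins.}
Let $Y_j=\log\tau-\ip{z_j,\hth_{\{j\}}}$.
By \eqref{eq:ifloo} and $e^{m_j}=(\tau-\alpha_j)/\alpha_j$,
\[
Y_j=\log\alpha_j-\log(1-\alpha_j/\tau)+(\chi+o(1))\alpha_j .
\]
On our event, every $\hth_{\{j\}}$ has norm $\asymp\log\tau$.
Conditionally on any value of $\hth_{\{j\}}$ with such a norm, $Y_j/\log\tau$ has bounded density and bounded fourth moment.
So, in probability, $\sum_jY_j^4=O(n\log^4\tau)$, and only $o(n)$ indices have $|Y_j|<\sqrt{\log\tau}$.
Also, only $o(n)$ indices have $\alpha_j>\log^2\tau$.

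Discard both sets of indices.
They contribute $o(n)$ to each of $\sum_jt_j^2$, $\sum_j(\alpha_j/\log\tau)^2$ and $\sum_j(Y_j/\log\tau)^2$.
This follows from the proof of (a), Lemma~\ref{lem:grad} and the Cauchy--Schwarz inequality, respectively.

For the remaining indices, $Y_j=\log\alpha_j+(\chi+o(1))\alpha_j+o(1)$ and $w_j=(1-o(1))\alpha_j$.
If $Y_j>0$, then $\alpha_j\to\infty$, so $\chi\alpha_j=(1+o(1))Y_j$ and $\chi t_j=1+o(1)$.
If $Y_j<0$, then $\alpha_j$ and $t_j$ are $o(1)$.
Altogether,
\begin{equation}\label{eq:profile}
\sum_j\big(\chi t_j-\mathbf1\{Y_j>0\}\big)^2=o(n),\qquad \sum_j\big(\chi\alpha_j-(Y_j)_+\big)^2=o(n\log^2\tau).
\end{equation}

\medskip\noindent\textbf{Step 3: A law of large numbers.}
For a bounded Lipschitz function $\psi$, let
\[
W_j(\theta)=\psi\big(1-\ip{z_j,\theta}/\log\tau\big)-\E_z\,\psi\big(1-\ip{z,\theta}/\log\tau\big),
\]
where $z=yx$ is fresh.
For $i\ne j$, the sample $z_j$ is independent of the pair $\hth_{\{j\}},\hth_{\{i,j\}}$.
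By Theorem~\ref{thm:main}, their distance is $o(\log\tau)$ in probability.
So $W_j(\hth_{\{j\}})-W_j(\hth_{\{i,j\}})\to0$ in $L^1$.
Given $\hth_{\{i,j\}}$, the variables $W_i(\hth_{\{i,j\}})$ and $W_j(\hth_{\{i,j\}})$ are independent and centered.
Hence $\frac1n\sum_jW_j(\hth_{\{j\}})\to0$ in $L^2$.
Since $\max_j\nm{\LOO_j}=o(\log\tau)$, we obtain
\[
\frac1n\sum_j\psi(Y_j/\log\tau)=\E\,\psi(Y/\log\tau)+o(1)
\]
in probability.
The density and moment bounds extend this to $\psi(t)=\mathbf1\{t>0\}$, $t_+$ and $t_+^2$.
The three expectations are at least $c$, because $\Pr(|\ip{x,\hth}|\le\frac12\log\tau)\ge c$.
With \eqref{eq:corr} and \eqref{eq:profile}, this gives
\[
\mathrm{Corr}=\frac{\E Y_+}{\sqrt{\Pr(Y>0)\,\E Y_+^2}}+o(1),
\]
which is the stated formula.

\medskip\noindent\textbf{Step 4: The range of the correlation.}
The density of $z$ is the standard Gaussian density times $2/(1+e^{-\ip{\theta^*,z}})$, which is log-concave.
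Marginals of log-concave densities are log-concave, by Pr\'ekopa's theorem.
So $Y$ conditioned on $Y>0$ has a log-concave density.
A non-negative variable $Y'$ with a log-concave density satisfies $\E[Y'^2]\le2(\E Y')^2$ \cite{KPB61}, which gives the lower bound $1/\sqrt2$.
Conditioned on $Y>0$, the variable $Y/\log\tau$ has density and second moment at most $C$.
Its variance is therefore at least $c$, which gives the upper bound $1-c$. \qed

\end{document}
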